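# On-line Load Balancing with Unknown Stability Constraints: When Does the Gradient Act as a Penalty?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic approximation algorithms for routing are usually confined to policies that overload no processor, although these policies are unknown when the traffic is. We ask whether the perturbation analysis gradient can enforce stability by itself. In our model, Poisson calls place their jobs on M/G/1 processors at the moment of arrival, and each source takes a projected gradient step at every call, using current workloads and busy-period ages. Suppose that no policy loads a processor beyond $U>1$ times its capacity. Under moment and stepsize conditions, the algorithm converges almost surely to an optimum, from every initial policy, if some policy keeps all utilizations below $U/(2U-1)$. In particular, utilization $1/2$ always suffices. The bound is sharp for every $U$: above it there are networks on which, with positive probability, the backlog grows linearly even when the initial policy is optimal. A different estimator, which uses three service-time moments, converges whenever a stable policy exists.

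## 1 Introduction

A source that tunes its routing fractions on-line may send a processor more work than it can serve. Simha and Kurose [12] meet this difficulty in their study of call setup. Their convergence theorem assumes bounded derivatives, which they obtain from known bounds on the fractions, and they suggest estimating those bounds when they are unknown. They also remark, in their Section 3.4, that gradients grow with utilization and so ought to act as penalties that restore stability.

In this paper we ask when that remark is true. It is plausible for the exact gradient, which becomes infinite at the stability boundary. An on-line algorithm, however, sees only an estimate, and the Infinitesimal Perturbation Analysis (IPA) estimate remembers an entire busy period. It continues to repel traffic from a processor that has almost recovered, and the repelled traffic may overload other processors.

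For a version of the algorithm that updates at every call, we find the exact worst-case load at which the penalty stops working. It is $U/(2U-1)$, where $U$ bounds the load that a policy can place on a processor. We then give an estimator for which the penalty works up to full capacity.

Earlier convergence results avoid unstable parameters in one of three ways. The analyses of Chong and Ramadge [6] and L'Ecuyer and Glynn [10] assume that every admissible parameter is stable, as do the more recent ones of Chen, Liu and Hong [5] and Che, Dong and Tong [4]. The last of these notes that delayed feedback may cause oscillation. Comte et al. [7] allow unstable policies and prove convergence with high probability from a start near an optimum. Murthy et al. [11] obtain global results with the help of a known stabilizing policy. Our convergence theorems need no known stable set, favorable start or fallback policy.

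Several of our tools are borrowed. Updating within busy periods follows [6]. Comparing a queue drift with that of a static policy is due to Tassiulas and Ephremides [14], and Yu and Neely [15] combine it with a proximal step. The Poisson equation method is from [1]. Instability through growing cycles goes back to Kumar and Seidman [9]. To our knowledge, the threshold and the networks attaining it are new.

Section 2 gives the model, and Section 3 the algorithm and its convergence. Section 4 shows that the threshold is sharp, Section 5 presents the second estimator, and Section 6 concludes. Proofs are in the appendices.

## 2 Problem Formulation

We consider finitely many sources and processors.

- *Arrival process.* Calls reach source $c$ as a Poisson stream of rate $\lambda_c$. The streams are independent, and $\Lambda=\sum_c\lambda_c$.
- *Processing requirements.* Processor $r$ is a first-come first-served queue. Its service times are positive, i.i.d. and independent of everything else, with $k$-th moment $b_{rk}$. We put $\mu_r=1/b_{r1}$.
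- *Routes.* Source $c$ has a finite set $K_c$ of routes. A call on route $i$ immediately places one job at each processor in a random set whose law depends only on $i$. The source knows the probability $p_{ir}$ that this set contains $r$.
- *Routing policy.* The fractions $x(c)=(x_i)_{i\in K_c}$ lie in a nonempty closed convex subset $S_c$ of the probability simplex, possibly the whole simplex. We put $S=\prod_cS_c$.

This covers setup messages processed in parallel along a path. It also covers routes that choose one processor with fixed probabilities. It does not cover calls that must finish at one queue before joining the next.

The job rate and load of processor $r$ are
$$\gamma_r(x)=\sum_c\lambda_c\sum_{i\in K_c}x_ip_{ir},\qquad \rho_r(x)=\gamma_r(x)/\mu_r .$$
A policy is *stable* if all loads are below 1. As in [12], the cost is the mean total processor delay per call:
$$D(x)=\frac1\Lambda\sum_r\gamma_r(x)\,w_r(\gamma_r(x)),\qquad w_r(\gamma)=b_{r1}+\frac{\gamma b_{r2}}{2(1-\gamma b_{r1})}.$$
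We set $D=\infty$ at unstable policies. The function $D$ is convex, and $S^*$ denotes its set of minimizers in $S$.

Two numbers describe the network. The first is its best achievable utilization,
$$\rho^*=\min_{x\in S}\max_r\rho_r(x).$$
The second is a *peak load*, meaning any $U>1$ such that $\rho_r(x)\le U$ for all $r$ and all $x\in S$. The algorithm knows neither number, nor any arrival rate.

## 3 A Decentralized Algorithm Without Stability Constraints

### 3.1 Gradient Estimation

For $i\in K_c$ we have $\partial D/\partial x_i=(\lambda_c/\Lambda)\sum_rp_{ir}f_r(\gamma_r)$, where $f_r$ is the marginal delay. Dropping the index $r$ and writing $\rho=\gamma b_1$,
$$f(\gamma)=w+\gamma\frac{dw}{d\gamma}=b_1+\frac{\gamma b_2(2-\rho)}{2(1-\rho)^2}. \tag{1}$$

Let $W_r(t)$ be the workload of processor $r$, and let $A_r(t)$ be the age of its current busy period, with $A_r=0$ when it is idle. Then
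$$Z_r=A_r+W_r$$
is the total work received in the current busy period.

The IPA estimator [13], in the form used in Appendix A of [12], estimates $f_r$ by an average over jobs. Each job contributes its delay plus the interarrival times accumulated since its busy period began. This contribution equals the value of $Z_r$ found by the job, plus the job's own service time. We therefore let processor $r$ report
$$P_r=b_{r1}+Z_r. \tag{2}$$
We do not wait for complete busy periods, since an overloaded processor may never complete one. Appendix A verifies that $P_r$ has stationary mean $f_r$. We write $\hat P_r$ for the report actually sent, in which the constant $b_{r1}$ may be estimated.

### 3.2 Algorithm

The system starts empty, with any policy $X(0)\in S$. The stepsize at time $t$ is $a(t)=a(1+t)^{-\beta}$, with $a>0$.

**The Algorithm.** When a call reaches source $c$ at time $t$:

1. Form $F_i=\sum_rp_{ir}\hat P_r(t-)$ for $i\in K_c$.
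2. Replace $X(c)$ by the Euclidean projection of $X(c)-a(t)F$ onto $S_c$.
3. Route the call according to the new fractions.

In the terminology of [12] this is stepsize control, with Euclidean projection in place of their active-set rule. Each source updates only at its own arrivals.

Let $X^+(t)$ collect the fractions that each source would adopt if it received a call at time $t$. Jobs then reach processor $r$ with intensity $\gamma_r(X^+)$. We write $\mathcal LV$ for the drift of a process $V$, so that $V-\int\mathcal LV\,dt$ is a martingale.

LEMMA 1: (i) For each fixed $y\in S$,
$$\mathcal L\,\tfrac12|X-y|^2\le-a(t)\sum_r\hat P_r\,\bigl(\gamma_r(X^+)-\gamma_r(y)\bigr). \tag{3}$$
(ii) Suppose that $S_c$ is the whole simplex, $j\in K_c$, $G>0$, and $F_i\ge F_j+G$ for all other $i\in K_c$. Then $1-X_j^+\le(1-X_j-a(t)G/2)_+$.

PROOF: (See Appendix B.)

### 3.3 Assumptions and Convergence

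*A1 Moments.* Service times have finite moments of all orders.

*A2 Stepsizes.* $1/2<\beta\le1$.

*A3 Service constants.* The constants in a report are exact, or are estimated from the past with error at most $C_1(1+t)^{-\delta}$, for fixed $C_1$ and some $\delta>1-\beta$.

THEOREM 1: Assume A1–A3 and use the reports (2). If
$$\rho^*<\frac{U}{2U-1},$$
then, from every initial policy, $X(t)$ converges almost surely to a point of $S^*$. Moreover,
$$\sup_{T\ge1}\frac1T\int_0^T\sum_rE\,W_r(t)\,dt<\infty .$$
In particular, both conclusions hold whenever $\rho^*\le1/2$.

PROOF: (See Appendix B.)

### 3.4 Discussion

The threshold has a simple interpretation. Consider a fluid busy period of length $B$. Each unit of work is charged the value of $Z$ on arrival, so the work actually sent pays $B^2/2$ in total. A static policy with load $\rho$ would pay $\rho\int Z\,dt$ over the same period. That integral is largest when the work arrives first, at the peak rate $U$, and it then equals $B^2(1-1/(2U))$. Hence the static policy is sure to look cheaper exactly when $\rho<U/(2U-1)$.

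As an example, take one source choosing among $R$ identical processors. The condition becomes $\rho^*<(R+1)/(2R)$. We do not claim that it is necessary for this particular topology.

Assumption A3 can accommodate running averages. If the number of observed services at each processor grows linearly, the law of the iterated logarithm gives A3 with any $\delta\in(1-\beta,1/2)$ and a random finite $C_1$. Almost sure convergence still follows. Indeed, clipping the errors at a fixed $C_1$ changes the run only on an event whose probability vanishes as $C_1\to\infty$.

We do assume that reports are current and that a processor knows the requirements of the jobs it holds.

## 4 Divergence Above the Threshold

THEOREM 2: Let $U>1$ and $U/(2U-1)<\rho<1$. There is a network with one source, exponential service times, exactly one processor per call, $S$ the whole simplex, peak load $U$ and $\rho^*\le\rho$, with the following property. For every $a>0$, every $\beta\in[0,1]$ and every initial policy, the algorithm with exact reports (2) has positive probability that
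$$\liminf_{t\to\infty}\frac1t\sum_rW_r(t)>0$$
and that $X(t)$ does not converge.

PROOF: (See Appendix B.)

We describe the network here. A wave of overload travels around a ring of processors. Each fills quickly and drains slowly, as in Section 3.4. A smaller group of *timers* decides when the wave advances. One route is stable, but it always appears more expensive than the route that feeds the wave.

### 4.1 The Network

Choose $\eta>0$ with $\eta<U-1$ and $\rho-\eta>U/(2U-1)$. Choose an integer $d$ with $\eta(d-2)(1-1/U)>1$. For an integer $\ell$, let $n$ be the largest multiple of $d$ not exceeding $U\ell$. Since $n/\ell\to U$, we can fix $\ell$ so large that $\ell\le n-2$ and
$$\eta(d-2)\Bigl(1-\frac\ell n\Bigr)>1, \tag{4}$$
$$(\rho-\eta)\Bigl(1-\frac{\ell+3}{2n}\Bigr)>\frac12+\frac{d^2+1/2}{\ell}. \tag{5}$$
Put $\kappa=(1-\eta)(n-\frac12)/\ell$. Then $1<\kappa+\eta<U$ and $(\kappa+\eta)\ell\le n$. Finally, let $Q=q^{d-1}$, where $q>1$ will be chosen close to 1. In particular, $1+\eta Q\le U$.

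There are $n$ ring processors with service rate 1 and $d$ timers with service rate $\kappa n$. The routes are $j\in\mathbb Z_n$ and one further route $*$. We specify route $i$ by the load $u_{ir}$ it would place on processor $r$ if used alone.

- Relative to route $j$, ring processor $r\in\mathbb Z_n$ has *position* $s=(j-r)\bmod n$. Its load is $\kappa+\eta$ if $s<\ell$, and $\eta$ otherwise.
- Relative to route $j$, timer $r\in\mathbb Z_d$ has *phase* $s=(j-r)\bmod d$. Its load is $1+\eta Q$ if $s=0$, $1-\eta$ if $s=d-1$, and 1 otherwise.
- Route $*$ places load $\rho$ on every ring processor and timer.

Take an arrival rate $\lambda>U(n+\kappa nd)$ and set $p_{ir}=u_{ir}\mu_r/\lambda$. Each call visits one processor, chosen with these probabilities. The remaining probability goes to a *spare* processor of rate $2\lambda$, whose load is always below $1/2$. Thus every $p_{ir}$ is positive, no load exceeds $U$, and $\rho^*\le\rho$.

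### 4.2 The Wave

Up to bounded terms, $\lambda F_i$ equals the *price* $\sum_r\mu_ru_{ir}Z_r$ of route $i$. Suppose that $Q=1$ and that routes $0,1,2,\ldots$ carry fluid in turn, for one time unit each. At time $\xi\in[0,1]$ into the turn of route $j$, the values of $Z$ are as follows.

- Ring position $s\le n-2$ has $z_s=\kappa\min(s+\xi,\ell)+\eta(s+\xi)$.
- Ring position $n-1$ empties at $\xi=1/2$. We allow it any value $z_{n-1}\in[0,n]$.
- The timers have $z'_0=(1+\eta)\xi$, $\;z'_s=s+\xi+\eta$ for $1\le s\le d-2$, and $z'_{d-1}=d-1+\eta+(1-\eta)\xi$.
- The spare processor has value 0.

We call any such vector a *reference state* for route $j$.

LEMMA 2: When $Q=1$, route $j$ has strictly the lowest price in each of its reference states.

PROOF: (See Appendix B.)

When $Q$ is slightly larger than 1, the same inequalities hold and the timers lengthen each turn by a factor close to $q$. This makes the backlog grow. The probability of entering the wave from an empty system may be very small, but a large wave persists with probability close to one.

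## 5 A Different Estimation Scheme

The loss of capacity comes from the age term in (2). We can replace that term by a function of the workload with the same stationary mean. Dropping the index $r$, let
$$P=b_1+\alpha_1W+\alpha_2W^2,\qquad \alpha_1=2-\frac{2b_1b_3}{3b_2^2},\qquad \alpha_2=\frac{b_1}{b_2}. \tag{6}$$
The three constants do not depend on the arrival rate, and A3 now applies to each of them. For exponential service, $P=1/\mu+W+\mu W^2/2$.

THEOREM 3: Assume A1–A3 and use the reports (6). Then the conclusions of Theorem 1 hold whenever $\rho^*<1$.

PROOF: (See Appendix B.)

## 6 Conclusions

In our model, the IPA gradient enforces the unknown stability constraints below utilization $U/(2U-1)$, and no larger bound holds for all networks. Estimators (2) and (6) have the same mean under every stable policy, yet only the second guarantees convergence up to full capacity. Steady-state consistency therefore does not determine whether an estimator is safe to use without constraints. We leave open the corresponding thresholds for tandem routes and for delayed reports.

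## 7 Appendix A: Derivative Estimation

Consider a processor whose current job intensity is $\gamma$, and put $\rho=\gamma b_1$. While it is busy, $W$ falls and $A$ rises at unit rate. The product $AW$ does not jump when $A$ is reset, because $W=0$ at that moment. Hence
$$\begin{aligned}
\mathcal LW^2&=\gamma b_2-2(1-\rho)W,\\
\mathcal L(AW)&=W-(1-\rho)A,\\
\mathcal LW^3&=\gamma b_3+3\gamma b_2W-3(1-\rho)W^2 .
\end{aligned} \tag{7}$$
These identities also hold in overload. Assumption A1 supplies the required integrability on bounded time intervals.

For fixed $\gamma$ with $\rho<1$, define
$$h=\frac{AW}{1-\rho}+\frac{(2-\rho)W^2}{2(1-\rho)^2}\quad\text{for report (2)},$$
$$h=\frac{\alpha_2W^3}{3(1-\rho)}+\Bigl(\alpha_1+\frac{\rho}{1-\rho}\Bigr)\frac{W^2}{2(1-\rho)}\quad\text{for report (6)}.$$
Substituting (7) and comparing with (1) gives, in both cases,
$$\mathcal Lh=f(\gamma)-P. \tag{8}$$
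Taking stationary expectations shows that both reports have mean $f(\gamma)$.

## 8 Appendix B: Proofs

The letter $C$ denotes constants that may change from line to line. Put $Y=\sum_rZ_r$ for report (2), and $Y=\sum_rW_r$ for report (6).

We use two standard couplings. A job stream whose intensity is at most $\gamma$ can be completed with dummy jobs to a Poisson stream of rate $\gamma$. A stream can be thinned to such a Poisson stream for as long as its intensity is at least $\gamma$. We also use the fact that, under A1, the busy periods and stationary workload of a stable M/G/1 queue have all moments [8].

**PROOF OF LEMMA 1.** The projection satisfies $\langle X(c)-a(t)F-X^+(c),\,y(c)-X^+(c)\rangle\le0$. Therefore
$$\tfrac12|X^+(c)-y(c)|^2-\tfrac12|X(c)-y(c)|^2\le-a(t)\langle F,X^+(c)-y(c)\rangle .$$
Multiplying by $\lambda_c$ and summing gives (i).

For (ii), there is a scalar $\Delta$ such that $X_i^+=(X_i-a(t)(F_i-F_j)+\Delta)_+$ for all $i\in K_c$. If $\Delta\ge a(t)G/2$, then $X_j$ increases by at least $a(t)G/2$. Otherwise $X_i^+\le(X_i-a(t)G/2)_+$ for every $i\ne j$, and we sum over these $i$. $\square$

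LEMMA 3: Under the hypotheses of Theorem 1 or Theorem 3, $\int_0^TEY(t)\,dt\le C(1+T)$.

PROOF: Let $y$ attain $\rho^*$. Since $\beta\le1$, the derivative of $1/a(t)$ is bounded. Thus (3) gives
$$\mathcal L\frac{|X-y|^2}{2a(t)}\le C-\sum_r\hat P_r\bigl(\gamma_r(X^+)-\gamma_r(y)\bigr). \tag{9}$$

*Report (2).* Choose $U'>U$ with $\theta=U'/(2U'-1)>\rho^*$. By (7), $\mathcal L(WZ)=\gamma b_2-Z+\rho(2Z-A)$, where $\gamma$ and $\rho$ are evaluated at $X^+$. Since $\theta=(2\theta-1)U'$,
$$\theta\,\mathcal L(WZ)=\theta\gamma b_2+(\rho-\theta)Z+\rho(2\theta-1)(Z-U'A). \tag{10}$$

Complete the input of processor $r$ to a Poisson stream of load $U$. Feed this stream to an auxiliary server of speed $U'$, initially empty, with workload $\tilde W_r$. That server is stable, so $\sup_tE\tilde W_r(t)<\infty$. During the last $A_r$ time units it received at least $Z_r$ work and served at most $U'A_r$. Hence $Z_r-U'A_r\le\tilde W_r$.

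Now set
$$V=\theta\sum_r\mu_rW_rZ_r+\frac{|X-y|^2}{2a(t)} .$$
The terms $\gamma_r(X^+)Z_r$ from (9) and (10) cancel, leaving
$$\mathcal LV\le-(\theta-\rho^*)\sum_r\mu_rZ_r+C\Bigl(1+\sum_r\tilde W_r\Bigr).$$
Integrate, take expectations and use $V\ge0$.

*Report (6).* Replace the first sum in $V$ by $\sum_r\mu_r\alpha_{r2}W_r^3/3$, without the factor $\theta$. Then (7), (9) and A3 give
$$\mathcal LV\le-(1-\rho^*)\sum_r\mu_r\alpha_{r2}W_r^2+C(1+t)^{-\delta}Y^2+C(1+Y).$$
After a fixed finite time, the right side is at most $C-Y$. We conclude as before. $\square$

Define the event
$$G_M(t)=\bigl\{Y(t)\le M,\ \max_r\rho_r(X(t))\le1-1/M\bigr\}.$$

LEMMA 4: Under the same hypotheses, $\lim_{M\to\infty}\limsup_{t\to\infty}\Pr[G_M(t)]=1$.

PROOF: Fix a large $M$. Condition on the past at time $t$, on the event
$$B_r(t)=\{Y(t)\le M,\ \rho_r(X(t))>1-1/M\}.$$
During $[t,t+M]$, $Y$ is at most $M$ plus the newly arrived work. The largest value of $|X^+-X(t)|$ on this interval is therefore at most $a(t)$ times a random variable that is tight, uniformly in $t$ and in the past. So, with conditional probability tending uniformly to 1 as $t\to\infty$, we have $\rho_r(X^+)\ge1-2/M$ throughout the interval.

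On that event the input to $r$ contains a Poisson stream of load $1-2/M$. The work of such a stream over the interval has mean $M-2$ and variance $(M-2)\mu_rb_{r2}$. By the central limit theorem it exceeds $M+\sqrt M$ with probability at least $2c_0$, where $c_0>0$ does not depend on the large $M$. When both events occur, $W_r(t+M)\ge\sqrt M$. Thus, for large $t$,
$$c_0\Pr[B_r(t)]\le\Pr[W_r(t+M)\ge\sqrt M]\le EY(t+M)/\sqrt M .$$
Also $\Pr[Y(t)>M]\le EY(t)/M$. By Lemma 3, the upper time average of $1-\Pr[G_M(t)]$ is at most $C/\sqrt M$. $\square$

LEMMA 5: Assume A1–A3 and $\rho^*<1$, with either report. Fix $M$ and $\epsilon>0$. Let $E_\epsilon$ be the event that $\limsup_{t}|X(t)-x^*|\le\epsilon$ for some $x^*\in S^*$. On $G_M(t_0)$, the conditional probability of $E_\epsilon$ given the past tends uniformly to 1 as $t_0\to\infty$.

PROOF: The policies allowed by $G_M$ lie in a fixed sublevel set of $D$, which is compact and consists of stable policies. Reduce $\epsilon$, if necessary, so that all policies within $2\epsilon$ of this set have loads at most some $\bar\rho<1$.

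*The comparison path.* Let $x(t)$ solve
$$\dot x\in-\Lambda a(t)\nabla D(x)-N_S(x),\qquad x(t_0)=X(t_0),$$
where $N_S$ is the normal cone. This is a time change of the gradient flow of a proper closed convex function. Such a flow exists, does not increase the function, and moves at the speed of the smallest subgradient [2]. It converges to a minimizer whenever one exists [3]. Hence $x(t)$ stays in the sublevel set, $|\dot x|\le Ca(t)$, and, since $\int a=\infty$, $x(t)$ converges to a point of $S^*$.

*Stopping.* Choose $\nu>0$ with $5\nu<\min(2\beta,\beta+\delta)-1$. Let
$$\sigma=\inf\{t\ge t_0:\ |X-x|>\epsilon\ \text{ or }\ 1+Y>t^\nu\}.$$
For large $t_0$ and $t<\sigma$, we have $|X^+-X|\le Ca(t)t^{2\nu}\le\epsilon$. All loads are then at most $\bar\rho$.

Up to and including $\sigma$, the workloads and ages are therefore dominated by those of M/G/1 queues of load $\bar\rho$ with the same initial state. For report (6), which does not use ages, we reset the initial ages to zero. Let $\bar Y$ be the dominating version of $Y$, and put
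$$\Theta=\sup_{t\ge t_0}\,(1+\bar Y(t))/t^\nu .$$
The variable $\bar Y$ is at most the total length of the busy periods in progress. New busy periods start at a bounded rate. Their lengths, and those of the initial busy periods, have moments bounded in terms of $M$ and $\bar\rho$. Summing over busy periods gives, for $k>1/\nu$,
$$E\Theta^k\le Ct_0^{-\nu k}+C\int_{t_0}^\infty s^{-\nu k}\,ds\longrightarrow0. \tag{11}$$

*The drift.* Put $e_r=\gamma_r(X)-\gamma_r(x)$. The definition of the normal cone gives
$$-\langle\dot x,X-x\rangle\le a(t)\sum_rf_r(\gamma_r(x))e_r\le a(t)\sum_rf_r(\gamma_r(X))e_r,$$
where the second inequality holds because $f_r$ is increasing. Combining this with (3), we have for $t<\sigma$
$$\mathcal L\,\tfrac12|X-x|^2\le a(t)\sum_r\bigl(f_r(\gamma_r(X))-P_r\bigr)e_r+Ct^{4\nu-2\beta}+Ct^{2\nu-\beta-\delta}.$$
The two error terms come from replacing $X^+$ by $X$ and $\hat P$ by $P$.

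Let $H=a(t)\sum_re_rh_r$, where $h_r$ is the function of Appendix A with $\gamma=\gamma_r(X)$. It is a polynomial of degree at most 3 in the state, and its coefficients are smooth in $\gamma$ for loads up to $\bar\rho$. By (8), for $t<\sigma$,
$$\mathcal LH=a(t)\sum_r\bigl(f_r(\gamma_r(X))-P_r\bigr)e_r+O(t^{5\nu-2\beta}).$$
The remainder covers the difference between $\gamma_r(X^+)$ and $\gamma_r(X)$, the jumps of $X$, the motion of $x$, and $a'(t)=O(t^{-2\beta})$.

Thus, before $\sigma$, the drift of $\frac12|X-x|^2-H$ is bounded above by a fixed integrable function of $t$. Also $|H|\le Ct_0^{3\nu-\beta}\Theta^3$ on $[t_0,\sigma]$. Optional stopping and (11) now give
$$\sup_{T\ge t_0}E\,|X(\sigma\wedge T)-x(\sigma\wedge T)|^2\longrightarrow0 .$$
If $\sigma<\infty$, then either $|X(\sigma)-x(\sigma)|\ge\epsilon$ or $\Theta\ge1$. Hence $\Pr[\sigma<\infty]\to0$. Finally, $\sigma=\infty$ implies $E_\epsilon$. $\square$

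**PROOF OF THEOREMS 1 AND 3.** Lemma 3 gives the workload bound. Lemma 5 gives $\Pr[E_\epsilon]\ge\limsup_t\Pr[G_M(t)]$ for every $M$, so $\Pr[E_\epsilon]=1$ by Lemma 4. On $\bigcap_kE_{1/k}$ the path $X(t)$ is Cauchy, and its limit lies in the closed set $S^*$. $\square$

**PROOF OF LEMMA 2.** We first compare route $j+k$ with route $j$, for $1\le k\le n-1$.

*Timers.* Their contribution to the price of route $j+k$ is
$$\kappa n\Bigl[\sum_sz'_s+\eta\,(z'_{-k}-z'_{-k-1})\Bigr],$$
with indices modulo $d$. The sequence $z'_0,\ldots,z'_{d-1}$ is increasing and bounded by $d$, and $z'_{d-1}-z'_0\ge d-2$. So the excess over route $j$ is zero if $d$ divides $k$. Otherwise it is at least $\kappa n\eta(d-2)$, which exceeds $\kappa n$ by (4).

*Ring.* The sequence $z_0,\ldots,z_{n-2}$ increases by at least $\eta$ per step. If $k>\ell$, route $j+k$ overloads positions $n-k,\ldots,n-k+\ell-1$. These lie in $[1,n-2]$, so the ring excess is positive. If $k\le\ell$, the ring excess is
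$$\kappa\sum_{i=0}^{k-1}(z_{n-k+i}-z_{\ell-k+i})\ge\kappa\bigl[(k-1)\eta(n-\ell)-n\bigr],$$
where we used $z_{n-1}\ge0$ and $z_{\ell-1}\le n$. This is always at least $-\kappa n$, and by (4) it is positive when $d$ divides $k$. In every case the total excess is positive.

*Route $*$.* Its price is at least $\rho\sum_sz_s$. Since $\sum_{s<\ell}z_s\le n(\ell+1)/2$, the price of route $j$ is at most
$$\eta\sum_sz_s+\kappa n(\ell+1)/2+\kappa nd^2 .$$
Moreover,
$$\sum_sz_s\ge\kappa\sum_{s=0}^{n-2}\min(s,\ell)=\kappa\ell\Bigl(n-\frac{\ell+3}{2}\Bigr).$$
After division by $\kappa n\ell$, the required strict inequality follows from (5). $\square$

**PROOF OF THEOREM 2.** The reference states form a compact set. By Lemma 2 there are $g,\omega>0$ such that route $j$ is cheapest by a margin of $2g$ whenever $1\le Q\le1+\omega$ and the state is within $\omega$, in each coordinate, of a reference state for $j$.

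Put $\zeta=q^n-1$ and $\bar\tau_j=\tau q^j$. We first fix $q$ so that $\zeta$ is small, depending only on the other parameters of Section 4.1. We then take $\tau$ large, depending also on $q$ and $a$. Write $\varepsilon_j=\bar\tau_j^{2/3}$. Constants in $O(\zeta)$ do not depend on $q$. Constants in $O(\varepsilon_j)$ may depend on $q$ and $a$, but not on $j$ or $\tau$.

We divide time into stages $[T_j,T_{j+1})$ of lengths $\tau_j$. Set $T_{-n}=0$ and $\tau_j=\bar\tau_j$ for $-n\le j<0$. For $j\ge0$, stage $j$ ends when the timer in phase $d-1$ relative to route $j$ empties. Route indices are read modulo $n$.

The *scripted input* gives processor $r$ work at the constant rate $u_{jr}$ during stage $j$. A *cycle* of a ring processor or timer starts whenever its position or phase returns to 0.

*Step 1: entering the wave.* Consider each ring processor or timer whose position or phase in stage 0 is some $s\ge1$. Require that it receive exactly one job before $T_0$. This job must arrive within 1 of $T_{-s}$, and its service time must be within 1 of the scripted input over $[T_{-s},T_0]$. Require also that no other calls arrive.

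This event has positive probability for every initial policy, because all $p_{ir}$ are positive and the service times are exponential. For small $\zeta$ and large $\tau$, all these jobs are still in service at $T_0$. The workloads and ages at $T_0$ are then within 2 of those produced by the scripted input. We condition on this event.

*Step 2: bounding the noise.* For each $r$, the work received in $(T_0,t]$ minus $\int_{T_0}^t\rho_r(X^+)\,ds$ is a martingale. So is the number of calls minus $\lambda(t-T_0)$. Their second moments are at most $Ct$. Doob's inequality on the intervals $[2^kT_0,2^{k+1}T_0]$ shows that, with probability at least $1-CT_0^{-1/3}$, all of them are bounded in absolute value by $t^{2/3}$ for all $t\ge T_0$. We work on this event, and the rest of the argument is deterministic.

*Step 3: induction over stages.* We prove the following for every $j\ge0$.

(a) At $T_j$, the timer in phase 0 is empty and the ring processor in position 0 has $Z=O(\varepsilon_j)$.

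(b) Throughout stage $j$, $\lambda(F_i-F_j)\ge g\bar\tau_j$ for every other route $i$.

(c) $\tau_j=Q\tau_{j-d+1}+O(\varepsilon_j)$ and $|\tau_j/\bar\tau_j-1|<\zeta$.

Step 1 gives (a) for $j=0$. Assume (a) up to $j$, and (b) and (c) before $j$. Follow stage $j$ until it ends, (b) fails, or time $(1+\zeta)\bar\tau_j$ has elapsed, whichever comes first.

*The input follows the script.* During this period $1+t\le C\bar\tau_j$. Since $\beta\le1$, the product $a(t)\bar\tau_j$ is bounded below. By Lemma 1(ii), a bounded number of calls brings $X_j$ to 1, where it stays. By Step 2 these calls take time $O(\varepsilon_j)$. The same holds in the preceding stages. Hence, on any interval after $T_0$ within the last $n+1$ stages, each processor receives its scripted input up to $O(\varepsilon_j)$.

*The state follows the input.* For a ring processor or timer, let $\varphi(t)$ be its scripted input since the start of its cycle, minus the elapsed time. This function is concave and piecewise linear. Its initial slope is positive and its final slope is negative, and both slopes are fixed.

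We have $W\ge\varphi-O(\varepsilon_j)$. So the processor is busy from time $O(\varepsilon_j)$ after its cycle starts until time $O(\varepsilon_j)$ before $\varphi$ returns to zero. By (a), as long as that busy period lasts, $W=\varphi+O(\varepsilon_j)$ and $Z$ equals the scripted input up to $O(\varepsilon_j)$. The processor therefore empties within $O(\varepsilon_j)$ of the zero of $\varphi$. For cycles begun before $T_0$, the same conclusions follow from Step 1.

The last $n$ stage lengths are $\bar\tau_j(1+O(\zeta))$. By the choice of $\kappa$, a ring processor thus empties at time $(\frac12+O(\zeta))\bar\tau_j+O(\varepsilon_j)$ into the last stage of its cycle. For the rest of that stage it satisfies $A\le Z\le\eta A+O(\varepsilon_j)$, so $Z=O(\varepsilon_j)$. The spare processor is empty at $T_0$, and the same inequality with $1/2$ in place of $\eta$ keeps its value of $Z$ at $O(\varepsilon_j)$.

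*Condition (b) cannot fail.* We have shown that $Z/\bar\tau_j$ is within $O(\zeta)+O(\varepsilon_j)/\bar\tau_j$ of a reference state, with $\xi=\min(1,(t-T_j)/\bar\tau_j)$. This would also hold at a first failure of (b), since the bounds of Step 2 include any jump at that time. For small $\zeta$ and large $\tau$, the distance is below $\omega$. The margin is then at least $2g\bar\tau_j-O(1)>g\bar\tau_j$, so no failure occurs.

*The stage ends on time.* The timer in phase $d-1$ has $\varphi(T_j)=\eta Q\tau_{j-d+1}$, and $\varphi$ then falls at rate $\eta$. It therefore empties after time $Q\tau_{j-d+1}+O(\varepsilon_j)$, provided this precedes our time limit. Since $Q\bar\tau_{j-d+1}=\bar\tau_j$, this time divided by $\bar\tau_j$ is
$$\frac{\tau_{j-d+1}}{\bar\tau_{j-d+1}}+O(\bar\tau_j^{-1/3}).$$
Applying (c) repeatedly, we see that it differs from 1 by at most $C\sum_{i\ge0}\bar\tau_i^{-1/3}$. This is less than $\zeta$ for large $\tau$. So the time limit is not reached, and (c) holds.

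At $T_{j+1}$ that timer is empty. The ring processor in position $n-1$ has already emptied and has $Z=O(\varepsilon_j)$. This gives (a) for $j+1$. The constants in (a) and (c) come only from the bound on the input error, so they do not grow during the induction.

*Step 4: conclusion.* In stage $j$, the timer in phase 1 has workload $\eta Q\tau_{j-1}+O(\varepsilon_j)$, while $t\le C\bar\tau_j$. Hence $\liminf_t t^{-1}\sum_rW_r(t)>0$. The policy visits each of the $n$ vertices $X_j=1$ infinitely often, so it does not converge. $\square$
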